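# A Sharp Optimality Threshold for Jackknife Model Averaging of Composite Quantile Regressions under Strictly Log-Concave Errors

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Wang and Zou (2019) studied the asymptotic optimality of jackknife model averaging for composite quantile regression. We determine how far this optimality extends once the irreducible prediction error is removed. We assume errors that are independent of the covariates and have a smooth, strictly log-concave density, bounded regressors and approximation biases, and quantile levels spread over a compact subset of $(0,1)$. Consider $M$ candidates of bounded dimension, with $M/\log n\to\infty$ and $\log M=o(n)$. The jackknife weights are optimal in excess error whenever the oracle excess error is of larger order than a threshold. This threshold is $M/n$ for $M\le n^{1/3}$ and $\{\log(eM/n^{1/3})/n\}^{2/3}$ for larger $M$. A matching lower bound shows that no weighting rule is uniformly optimal at the threshold. The exponent $2/3$ arises because averaging the intercepts can at best square the excess error of the candidates. We also give a Gaussian example, with the correct model among the candidates, in which composite averaging has excess error $O_p\{(\log n/n)^{2/3}\}$ while level-by-level averaging has excess error of order at least $n^{-1/2}$.

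## 1 Introduction

Quantile regression (Koenker and Bassett, 1978) describes a response through its conditional quantiles. Composite quantile regression (CQR), due to Zou and Yuan (2008), fits $K$ quantile levels together, with one slope vector and $K$ intercepts. When the relevant covariates are uncertain, several fitted models can be averaged with data-driven weights (Hansen, 2007; Hansen and Racine, 2012). Lu and Su (2015) chose such weights by leave-one-out cross-validation (CV) at a single level. Wang and Zou (2019) carried this jackknife model averaging (JMA) over to CQR. For $M$ candidates with at most $\bar k$ regressors each, their theorem states that the prediction error of JMA, divided by that of the best weights, tends to one. Its conditions include $MK^2\bar k^2\log n/n\to0$.

Both terms of this ratio contain the irreducible error, so the statement says little when good candidates are available. Gu, Liu and Zhang (2025) therefore proved optimality in *excess* error, for one level and a fixed number of folds. They require the oracle excess error to dominate $n^{-1/2}$, and $M$ to be smaller than $n$. Related nonasymptotic results are given by Wan, Fang and Jiang (2025) and Yu, Li and Zhang (2026).

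Aggregation theory suggests that $n^{-1/2}$ is a real barrier for large $M$. For squared loss and arbitrary predictors, the minimax cost of finding the best convex combination is of order $M/n$ up to $M=\sqrt n$, and $\{\log(eM/\sqrt n)/n\}^{1/2}$ afterwards (Tsybakov, 2003). Peng (2026) gives minimax results for Mallows averaging. Lecué and Mendelson (2009) showed that empirical risk minimization over a convex hull can lose $n^{-1/2}$ even against the best single predictor.

Fitted CQR models, however, are not arbitrary predictors, because each has the right coverage at every level. It is known that combining calibrated forecasts can destroy calibration (Gneiting and Ranjan, 2013; Krüger, 2024). We quantify this effect and show that it changes the cost of choosing weights. Throughout we assume independent, smooth, strictly log-concave errors, bounded regressors and approximation biases, and well-spread interior levels. These distributional conditions are stronger than those of Wang and Zou (2019), while our growth condition, $\bar k^2\log(nM)/n\to0$, is weaker. The results are as follows.

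1. At the population level, the excess error of an average is at least a constant times the square of the weighted mean excess error of its components (Theorem 3.1).
2. For bounded $\bar k$ and $M/\log n\to\infty$, excess-error optimality has a sharp worst-case threshold, with its elbow at $M=n^{1/3}$ and exponent $2/3$. JMA is optimal above it, and no weighting rule is uniformly optimal at it (Corollary 3.1).
3. For bounded $\bar k$ and $M\ge n^a$ with $a>1/2$, the minimax regret at a vanishing oracle excess error $\xi$ above the threshold is of order $\xi^{1/4}(\log M/n)^{1/2}$. JMA attains it (Theorems 3.2 and 3.3).
4. With the correct model among the candidates, JMA can have excess error of exact order $n^{-2/3}$. In a second example it beats the method of Lu and Su (2015) by a polynomial factor (Theorem 4.1).

To our knowledge, these rates are new. The lower bounds use non-nested candidates.

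Section 2 sets out the model and the estimator. Section 3 states the upper and lower bounds, and Section 4 gives the two examples. Section 5 concludes. Assumptions and proofs are in the Appendices.

## 2 Model framework and estimator

### 2.1 Composite quantile regression

The data $\mathcal D_n$ consist of $n$ independent copies of $(x,y)$, where
$$y=\mu+\varepsilon,\qquad \mu=x^T\beta,\qquad E|y|<\infty .$$
The error has a fixed distribution function $F$ and density $f$. The law of $x$, the vector $\beta$, the levels $\tau_1<\dots<\tau_K$ and the candidate models may depend on $n$. Write
$$b_k=F^{-1}(\tau_k),\qquad \rho_\tau(u)=u(\tau-1\{u\le0\}),\qquad \operatorname{av}_k=K^{-1}\textstyle\sum_{k=1}^K .$$

A *forecast* is a vector $q=(q_1,\dots,q_K)$ of functions of $x$. Its composite loss is $\operatorname{av}_k\rho_{\tau_k}(y-q_k)$, and its *error* is the vector $d$ with $d_k=q_k-\mu-b_k$. The expected loss is smallest at $d=0$. We denote this irreducible value by $\mathrm{CPE}_0$.

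### 2.2 Model averaging estimator

Candidate $m\in\{1,\dots,M\}$ uses a subvector $x_{(m)}$ of dimension at most $\bar k$. Its forecasts have the form $q_k=b_{k(m)}+x_{(m)}^T\beta_{(m)}$. Within this class, let $\hat q_{(m)}$, $\hat q^{[-i]}_{(m)}$ and $q^*_{(m)}$ minimize the composite loss over the sample, the sample without observation $i$, and the population, respectively. Ties may be broken in any measurable way.

For $w$ in the simplex $\mathcal W=\{w\in[0,1]^M:\sum_mw_m=1\}$, the averaged forecast is $\hat q_w=\sum_mw_m\hat q_{(m)}$. As in Wang and Zou (2019), the same weights act on the slopes and on all the intercepts. Define $q^*_w$ in the same way. The errors of $\hat q_w$ and $q_w^*$ are $\hat d_w$ and $d_w^*$.

## 3 Weight selection and asymptotic property

### 3.1 Leave-one-out CV criterion

The jackknife weight vector $\hat w$ minimizes
$$CV_n(w)=\frac1n\sum_{i=1}^n\operatorname{av}_k\rho_{\tau_k}\Big(y_i-\sum_mw_m\hat q^{[-i]}_{k(m)}(x_i)\Big)$$
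over $\mathcal W$. Let $\mathrm{CPE}_n(w)$ be the expected loss of $\hat q_w$ at a new observation, given $\mathcal D_n$. The excess error, the oracle excess error and the regret are
$$\mathcal E_n(w)=\mathrm{CPE}_n(w)-\mathrm{CPE}_0,\qquad \xi_n=\min_{w\in\mathcal W}\mathcal E_n(w),\qquad \mathcal R_n(w)=\mathcal E_n(w)-\xi_n .$$
A *weighting rule* is any measurable map $\tilde w$ from $\mathcal D_n$ to $\mathcal W$. It is *optimal in excess error* if
$$\mathcal E_n(\tilde w)/\xi_n\to1\quad\text{in probability}.\tag{3.1}$$

Assumptions 1–3 are stated in Appendix A. They require an independent, smooth, strictly log-concave error, well-spread interior levels, and bounded regressors and approximation biases. Unless stated otherwise, positive constants $c$ and $C$, and those implicit in $\asymp$, depend only on $f$ and on the constants $\tau_0$ and $B$ in the assumptions. In particular, they do not depend on $K$ or on the size of $\mu$.

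### 3.2 Limit of the gain from averaging

Since the slope is common to all levels, the error of $q^*_{(m)}$ can be written
$$d^*_{k(m)}=g_m(x)+a_{km},\qquad Eg_m=0,$$
with constants $a_{km}$. Put
$$g_w=\sum_mw_mg_m,\qquad a_{kw}=\sum_mw_ma_{km},\qquad V(w)=\sum_mw_mEg_m^2 .$$
Let $\mathcal E^*(w)$ and $\mathcal E_m^*$ be the excess errors of $q_w^*$ and $q^*_{(m)}$.

**Theorem 3.1.** *Suppose Assumptions 1–3 hold. For every $w\in\mathcal W$,*
$$\max_k|a_{kw}|\le CV(w),\qquad \operatorname{av}_ka_{kw}^2\ge cV(w)^2 .\tag{3.2}$$
*Consequently,*
$$\mathcal E^*(w)\asymp Eg_w^2+V(w)^2,\qquad \mathcal E^*(w)\ge c\Big(\sum_mw_m\mathcal E^*_m\Big)^2 .\tag{3.3}$$

*Proof.* See Appendix C.

**Remark 1.** A biased candidate spreads its intercepts to retain coverage. The biases $g_m$ may cancel in an average, but the extra spreads cannot. That convolution spreads the quantiles of a log-concave law goes back to Lewis and Thompson (1981); (3.2) is a quantitative form.

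For least squares projections $\Pi_m$, the identity $\langle\mu,\mu-\sum_m w_m\Pi_m\mu\rangle=\sum_m w_m\|\mu-\Pi_m\mu\|^2$ gives a similar bound, but its constant deteriorates as $\mu$ grows. For median regression, Section 4 shows that no such bound holds, even with bounded $\mu$.

### 3.3 Asymptotic property of estimator

Let $h_n=\log(nM)/n$, $\zeta_n=\bar k^{3/2}h_n$, and
$$\pi_n=\begin{cases}M/n,&M\le n^{1/3},\\ \{\log(eM/n^{1/3})/n\}^{2/3},&M>n^{1/3}.\end{cases}$$

**Theorem 3.2.** *Suppose Assumptions 1–3 hold and $\bar k^2h_n\to0$. With probability tending to one, uniformly over the laws satisfying the assumptions,*
$$\mathcal R_n(\hat w)\le C\big[\{\xi_n(\pi_n+\zeta_n)\}^{1/2}+\pi_n+\zeta_n\big],\tag{3.4}$$
$$\mathcal R_n(\hat w)\le C\big(\xi_n^{1/4}h_n^{1/2}+h_n^{2/3}+\zeta_n\big).\tag{3.5}$$
*In particular, $\hat w$ satisfies (3.1) if $\xi_n/(\pi_n+\zeta_n)\to\infty$ in probability.*

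*Proof.* See Appendix D.

**Remark 2.** Since $\xi_n\le C$ and $\mathrm{CPE}_0\ge c$, the ratio studied by Wang and Zou (2019) equals $1+O_p(h_n^{1/2}+\zeta_n)$ under these assumptions. There is no restriction on $K$, and $M$ enters only through its logarithm.

### 3.4 Lower bound for all weight choices

**Theorem 3.3.** *Take any error density and levels satisfying Assumptions 1 and 2. Let $t_n\to0$ and $t_n/h_n\to\infty$. Suppose that either*

*(i) $t_n=O(\pi_n)$ and $r_n=(t_n\pi_n)^{1/2}$; or*

*(ii) $M\ge n^a$ for a fixed $a>1/2$, and $r_n=t_n^{1/4}h_n^{1/2}$.*

*For large $n$ there are $M$ candidates and a finite family $\mathcal P_n$ of linear models, satisfying Assumption 3 with $\bar k=1$ and $B=2$, such that*
$$\min_{P\in\mathcal P_n}P(ct_n\le\xi_n\le C't_n)\to1$$
*and*
$$\inf_{\tilde w}\max_{P\in\mathcal P_n}P\{\mathcal R_n(\tilde w)\ge c'r_n\}\ge\tfrac12 .$$
*The infimum is over all weighting rules. The constants $c'$ and $C'$ may also depend on the constant in (i), or on $a$.*

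*Proof.* See Appendix E.

**Corollary 3.1.** *Let $\bar k$ be bounded, $M/\log n\to\infty$ and $\log M=o(n)$.*

*(i) Under Assumptions 1–3, JMA satisfies (3.1) whenever $\xi_n/\pi_n\to\infty$ in probability.*

*(ii) For every constant $\kappa$ there are candidates for which every weighting rule fails (3.1) along some sequence of laws that satisfies Assumptions 1–3 and $P(\xi_n\ge\kappa\pi_n)\to1$.*

*Proof.* The conditions give $\zeta_n=o(\pi_n)$ and $\pi_n\to0$. Part (i) follows from (3.4). For (ii), apply Theorem 3.3(i) with $t_n$ a large multiple of $\pi_n$. $\square$

**Remark 3.** For bounded $\bar k$ and $t_n\ge h_n^{2/3}$, Theorem 3.3(ii) matches (3.5). Since $t_n$ may vanish arbitrarily slowly, it also shows that, for $M\ge n^a$, the term $h_n^{1/2}$ in Remark 2 cannot be replaced uniformly by a smaller order.

## 4 Examples

Corollary 3.1 compares JMA with an oracle that is itself limited by (3.3). In the next two examples the correct model is a candidate, so the oracle has no such handicap.

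### 4.1 Methods for comparison

We keep the labels of Wang and Zou (2019).

- MCV$_c$ is composite JMA.
- CV$_c$ selects the single CQR model with the smallest $CV_n$.
- MCV$_0$ is the method of Lu and Su (2015), which applies the $K=1$ version of JMA separately at each level.

All three are assessed by their excess composite prediction error.

### 4.2 Settings

Let $N=M-1$. Candidate $m\in\{0,\dots,N\}$ has the single regressor $x_m$, and $y=x_0+\varepsilon$. The variables $u,z_1,\dots,z_N,\varepsilon$ are independent, and $u$ is a symmetric random sign.

**Setting 1.** The error density and the levels satisfy Assumptions 1 and 2. The $z_m$ are symmetric random signs, and
$$x_0=u,\qquad x_m=u+\delta z_m,\qquad \delta=N/\sqrt n .$$

**Setting 2.** The error is standard normal, with distribution function $\Phi$. There are at least two fixed levels, one of which is $1/2$; an example is $(0.05,0.5,0.95)$. Each $z_m$ equals $2$ with probability $1/3$ and $-1$ otherwise. Set
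$$x_0=\theta u,\qquad x_m=u(\theta+z_m),\qquad \theta=-\frac{E[z_1\{\Phi(z_1)-1/2\}]}{E\{\Phi(z_1)-1/2\}}\approx7.97 .$$
The denominator is negative because $\Phi$ is strictly concave on $[0,\infty)$.

### 4.3 Results

**Theorem 4.1.** *The following statements hold with probability tending to one, with constants that may depend on the setting.*

*(i) In Setting 1, let $M/\log n\to\infty$ and $M=O(n^{1/3})$. The excess error of MCV$_c$ lies between $cM/n$ and $CM/n$.*

*(ii) In Setting 2, let $M=\lfloor\kappa_0\sqrt n\rfloor$ for a sufficiently small constant $\kappa_0>0$. The excess error of MCV$_c$ is at most $C(\log n/n)^{2/3}$, and that of MCV$_0$ is at least $cn^{-1/2}$.*

*In both cases, $\xi_n$ and the excess error of CV$_c$ are at most $C\log n/n$.*

*Proof.* See Appendix F.

**Remark 4.** With $M\asymp n^{1/3}$, part (i) gives the exact order $n^{-2/3}$. Thus including the correct model does not remove the term $\pi_n$ from (3.4). The proof of (ii) shows that Theorems 3.1 and 3.2 both fail at the single level $1/2$. For fixed $K$, both examples satisfy $MK^2\bar k^2\log n/n\to0$.

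## 5 Conclusions

Under Assumptions 1–3 and the growth conditions of Corollary 3.1, $\pi_n$ is the exact worst-case threshold for excess-error optimality, and the jackknife reaches it without tuning. The spread of the averaged intercepts limits the gain from combining poor models. It also limits how far such combinations can overfit, which lowers the threshold from the familiar $n^{-1/2}$ to $n^{-2/3}$, up to logarithms.

We do not claim that the dimension term $\zeta_n$ is sharp. Nested candidates may have a lower threshold. Heteroscedastic errors and levels approaching $0$ or $1$ are not covered.

## Appendix A Assumptions and Lemmas

**Assumption 1.** The error $\varepsilon$ is independent of $x$. Its density is $f=e^{-\varphi}$, where $\varphi''$ is continuous, positive and bounded on $\mathbb R$.

**Assumption 2.** For a constant $\tau_0>0$:

(i) all levels lie in $[\tau_0,1-\tau_0]$;

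(ii) $\operatorname{av}_k(\tau_k-\bar\tau)^2\ge\tau_0^2$, where $\bar\tau=\operatorname{av}_k\tau_k$.

**Assumption 3.** For a constant $B$ and every $m$:

(i) $x_{(m)}$ has a nonsingular covariance matrix, and its centered and whitened version $X_{(m)}$ satisfies $|X_{(m)}|\le B\bar k^{1/2}$ and $E(v^TX_{(m)})^4\le B^4$ for all unit vectors $v$;

(ii) $\max_k|d^*_{k(m)}|\le B$ almost surely.

**Remark 5.** Assumption 1 covers normal and logistic errors. Assumption 2 covers any fixed set of two or more levels, and equally spaced grids of any size spanning a fixed compact subinterval of $(0,1)$. Linearity of $\mu$ is not used in the lemmas or in the upper bounds.

We drop the subscript $n$ from $h_n,\zeta_n,\pi_n$ and put $\eta=(\bar kh)^{1/2}$. The population and empirical measures are $P$ and $P_n$. For a forecast error $d$, let $\|d\|^2=\operatorname{av}_kEd_k^2$ and
$$\ell_d=\operatorname{av}_k\{\rho_{\tau_k}(\varepsilon-b_k-d_k)-\rho_{\tau_k}(\varepsilon-b_k)\}.$$
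Then $P\ell_d=\operatorname{av}_kE\Lambda_k(d_k)$, where $\Lambda_k(t)=\int_0^t\{F(b_k+u)-\tau_k\}\,du$. On bounded intervals, $\Lambda_k''=f(b_k+\cdot)$ lies between two positive constants. Hence
$$P\ell_d\asymp\|d\|^2\qquad\text{if }\max_k|d_k|\le B+1.\tag{A.1}$$

A difference $v$ of two forecasts of model $m$ has the form $v_k=\alpha_k+X_{(m)}^T\gamma$. Put $|v|_*=\max_k|\alpha_k|+|\gamma|$. The *score* of a forecast $q$ of model $m$ under a measure $Q$ is
$$S_Q(q)=\max_k|Q\psi_k|+\big|Q(X_{(m)}\operatorname{av}_k\psi_k)\big|,$$
minimized over choices of subgradients $\psi_k\in\partial\rho_{\tau_k}(y-q_k)$. Every minimizer of the $Q$-loss has score zero.

**Lemma A.1.** *Suppose Assumptions 1, 2(i) and 3(i) hold. If a forecast $q$ of model $m$ has errors bounded by $B+1$ and $S_P(q)\le c$, then $|q^*_{(m)}-q|_*\le CS_P(q)$.*

**Lemma A.2.** *Suppose Assumptions 1, 2(i) and 3 hold and $\bar k^2h\to0$. With probability $1-O(1/n)$, for all $m$ and $i$,*
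$$|\hat q_{(m)}-q^*_{(m)}|_*\le C\eta,\qquad \operatorname{av}_k\big|\hat q^{[-i]}_{k(m)}(x_i)-\hat q_{k(m)}(x_i)\big|\le C\zeta .$$

*Proof.* See Appendix B.

Both lemmas allow $K=1$. On the event of Lemma A.2, the fitted errors are bounded by $B+1$ for large $n$, since $\bar k^{1/2}\eta\to0$. Put $CV_0=P_n\operatorname{av}_k\rho_{\tau_k}(\varepsilon-b_k)$, which does not depend on $w$. Since $\rho_\tau$ is 1-Lipschitz, the same event gives
$$\sup_w|CV_n(w)-CV_0-P_n\ell_{\hat d_w}|\le C\zeta .\tag{A.2}$$

We use four standard results. In (T1)–(T3), $\lambda\ge1$ and the conclusion holds with probability at least $1-e^{-\lambda}$.

**(T1)** All sets $A$ in a class of VC dimension $D\ge1$ satisfy $|P_nA-PA|\le C\Delta^{1/2}$ and $P_nA\ge PA/2-C\Delta$, where $\Delta=(D\log n+\lambda)/n$ (Boucheron, Bousquet and Lugosi, 2005).

**(T2)** The mean of $n$ independent centered vectors of norm at most $b$ has norm at most $b(1+\sqrt{2\lambda})/\sqrt n$. This follows from the bounded differences inequality.

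**(T3)** For a separable class of functions with $|g|\le b$ and $Pg^2\le v$, the variable $Z=\sup_g|(P_n-P)g|$ is at most $2EZ+C(v\lambda/n)^{1/2}+Cb\lambda/n$ (Bousquet, 2002).

**(T4)** If $1\le s\le M/4$, there is a family $\mathcal I$ of $s$-subsets of $\{1,\dots,M\}$ with pairwise symmetric differences of size at least $s/2$ and $\log|\mathcal I|\ge0.2\,s\log(M/s)$ (Massart, 2007, Lemma 4.10).

## Appendix B Proof of Lemmas A.1 and A.2

Fix $m$ and write $X=X_{(m)}$ and $q^*=q^*_{(m)}$.

*Step 1: uniform bounds.* Consider the half-spaces in $(X,y)$, together with the sets
$$\{|l(X)|\ge a,\ y\text{ lies strictly between }l'(X)\text{ and }l'(X)+l(X)\},$$
where $l,l'$ are affine and $a\ge0$. These are Boolean combinations of a bounded number of half-spaces, so their VC dimension is at most $C\bar k$.

Let $Q$ be $P_n$ or a leave-one-out empirical measure. Apply (T1) with $\lambda=\log(nM)$, and note that deleting a point changes a frequency by at most $1/(n-1)$. All the sets above then satisfy
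$$|QA-PA|\le C\eta,\qquad QA\ge PA/2-C\eta^2 .\tag{B.1}$$
Since $S_P(q^*)=0$, (B.1) and (T2) also give $S_Q(q^*)\le C\eta$; here deleting a point costs only $C\bar k^{1/2}/n$. By a union bound, these statements hold for all $m$ with probability $1-O(1/n)$.

For Lemma A.1 we take $Q=P$ and read $\eta$ as zero in (B.1) and in Steps 2 and 3.

*Step 2: the slope.* Let $q$ minimize the $Q$-loss, and let $q'$ be a forecast of the same model with errors bounded by $B+1$. Write $v_k=q_k-q'_k=\alpha_k+X^T\gamma$ and $\nu_k^2=Ev_k^2=\alpha_k^2+|\gamma|^2$. Choose subgradients $\psi_k$ and $\psi'_k$ that attain the scores of $q$ and $q'$. Then
$$\operatorname{av}_kQ\{(\psi_k'-\psi_k)v_k\}=\operatorname{av}_kQ(\psi'_kv_k)\le S_Q(q')\operatorname{av}_k\nu_k .$$

By convexity, $(\psi'_k-\psi_k)v_k\ge0$. It is at least $\nu_k/2$ on the set $A_k$ where $|v_k|\ge\nu_k/2$ and $y$ lies strictly between $q'_k$ and $q_k$. The Paley–Zygmund inequality and Assumption 3(i) give $P(|v_k|\ge\nu_k/2)\ge c$. The conditional density of $y$ is at least $c$ within distance one of $q'_k$. Hence $PA_k\ge c\min(\nu_k,1)$, and (B.1) yields
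$$\operatorname{av}_k\{\nu_k\min(\nu_k,1)\}\le\varrho\operatorname{av}_k\nu_k,\qquad \varrho=C\{S_Q(q')+\eta^2\}.\tag{B.2}$$
If $\varrho<1$, the $\nu_k$ cannot all exceed $\varrho$. Therefore $|\gamma|\le\min_k\nu_k\le\varrho$.

*Step 3: the intercepts.* Suppose that $Q=P$ or $q'=q^*$. In either case $|P(y\le q'_k)-\tau_k|\le S_Q(q')$. For $0\le t\le1$, the density bounds and (B.1) give
$$Q(y\le q'_k+X^T\gamma+t)\ge\tau_k+ct-C\{S_Q(q')+|\gamma|+\eta\}.$$
Optimality of $q$ implies $Q(y<q_k)\le\tau_k\le Q(y\le q_k)$. Thus $\alpha_k\le C\{S_Q(q')+\eta\}$ when this quantity is small. The lower bound on $\alpha_k$ is symmetric.

Taking $Q=P$ proves Lemma A.1. Taking $q'=q^*$ shows that $\hat q_{(m)}$ and every $\hat q^{[-i]}_{(m)}$ lie within $C\eta$ of $q^*$ in $|\cdot|_*$.

*Step 4: deletion.* Let $Q$ omit observation $i$, and take $q=\hat q^{[-i]}_{(m)}$ and $q'=\hat q_{(m)}$. By Step 3, for large $n$, $q'$ has errors bounded by $B+1$ and all $\nu_k\le1$. The subgradients that certify optimality in the full sample give
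$$S_Q(q')\le(1+B\bar k^{1/2})/(n-1)\le C\eta^2 .$$
By (B.2) and Jensen's inequality, $\operatorname{av}_k\nu_k\le C\eta^2$. Finally, $|v_k(x_i)|\le(1+B\bar k^{1/2})\nu_k$ and $\bar k^{1/2}\eta^2=\zeta$. $\square$

## Appendix C Proof of Theorem 3.1

The first-order conditions for the population intercepts are
$$EF(b_k+d^*_{k(m)})=\tau_k,\qquad k=1,\dots,K.\tag{C.1}$$
Expanding about $b_k+a_{km}$ and using $Eg_m=0$ gives $|F(b_k+a_{km})-F(b_k)|\le CEg_m^2$. As $|a_{km}|\le B$, it follows that $|a_{km}|\le CEg_m^2$. This proves the first part of (3.2).

Now take $j,k$ with $\tau_k-\tau_j\ge\tau_0$, so that $b_k-b_j\ge c$. Define
$$U(t)=\frac{F(b_j+t)-\tau_j}{f(b_j)}-\frac{F(b_k+t)-\tau_k}{f(b_k)} .$$
Then $U(0)=0$ and
$$U'(t)=\frac{f(b_k+t)}{f(b_k)}\Big[\exp\Big(\int_0^t\{\varphi'(b_k+u)-\varphi'(b_j+u)\}\,du\Big)-1\Big].$$
By Assumption 1, the integrand is at least $c$ for $|u|\le B$. Hence $U'(t)/t\ge c$ for $0<|t|\le B$, and $U(t)\ge ct^2$ on $[-B,B]$. Using (C.1) at both levels,
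$$cEg_m^2\le EU(d^*_{j(m)})=\frac{E\{F(b_k+d^*_{k(m)})-F(b_k+d^*_{j(m)})\}}{f(b_k)} .$$
The two arguments of $F$ differ by the constant $a_{km}-a_{jm}$. The right side is therefore this constant times a number in $(0,C]$. So $a_{km}-a_{jm}\ge cEg_m^2$ for every $m$, and averaging over $m$ gives
$$a_{kw}-a_{jw}\ge cV(w).$$

By Assumption 2(ii), $K^{-2}\sum_{j,k}(\tau_k-\tau_j)^2\ge2\tau_0^2$. At least a fraction $\tau_0^2$ of the pairs therefore have $|\tau_k-\tau_j|\ge\tau_0$. Consequently
$$2\operatorname{av}_ka_{kw}^2\ge K^{-2}\sum_{j,k}(a_{kw}-a_{jw})^2\ge cV(w)^2,$$
which completes (3.2).

Since $\|d_w^*\|^2=Eg_w^2+\operatorname{av}_ka_{kw}^2$, (A.1) gives the first part of (3.3). At a vertex of $\mathcal W$ it reads $\mathcal E_m^*\asymp Eg_m^2$, and the second part follows. $\square$

## Appendix D Proof of Theorem 3.2

Let $R_ng=n^{-1}\sum_i\sigma_ig(x_i)$, with independent symmetric signs $\sigma_i$. For $\eta^2\le t\le C$, put $\mathcal W(t)=\{w:\|d_w^*\|^2\le t\}$. By Theorem 3.1, every $w\in\mathcal W(t)$ satisfies
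$$Eg_w^2\le t,\qquad V(w)\le C\sqrt t,\qquad \max_k|a_{kw}|\le C\sqrt t .$$
For integers $s\ge1$, let $H_s=n^{-1}\log\{2\binom{M+s-1}{s}\}$, and define
$$\Gamma(t)=\min\Big[(Mt/n)^{1/2},\ \inf_{s\ge1}\big\{H_s^{1/2}(t+\sqrt t/s)^{1/2}+H_s\big\}\Big].$$
This function is nondecreasing, and $\Gamma(\lambda t)\le\lambda^{1/2}\Gamma(t)$ for $\lambda\ge1$.

*Step 1: local complexity.* We claim that
$$E\sup_{w\in\mathcal W(t)}|R_ng_w|\le C\Gamma(t).\tag{D.1}$$
The bound $(Mt/n)^{1/2}$ follows from the Cauchy–Schwarz inequality in an orthonormal basis of the span of the $g_m$.

For the other bound we use Maurey's sampling argument, in the localized form of Bellec (2019). Let $\mathcal G_s$ be the set of averages of $s$ of the $g_m$, with repetition allowed. It has at most $\binom{M+s-1}s$ members, each bounded by $2B$. Put
$$Z=\max_{g\in\mathcal G_s}\frac{|R_ng|}{(H_sPg^2)^{1/2}+H_s}.$$
Bernstein's inequality and a union bound give $P(Z>C\lambda)\le e^{-(\lambda-1)nH_s}\le2^{1-\lambda}$ for $\lambda\ge1$. Hence $EZ\le C$.

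Given $w\in\mathcal W(t)$, draw $s$ indices independently from $w$, and let $\tilde g\in\mathcal G_s$ be the corresponding average. Over these draws, $\tilde g$ has mean $g_w$, and $P\tilde g^2$ has mean at most
$$Eg_w^2+V(w)/s\le t+C\sqrt t/s .$$
For arbitrary bounded predictors the last term would be $C/s$, so this is where Theorem 3.1 improves the rate. Jensen's inequality now gives
$$|R_ng_w|\le Z\{H_s^{1/2}(t+C\sqrt t/s)^{1/2}+H_s\},$$
which proves (D.1).

*Step 2: uniform approximation of the criterion.* Let $\mathcal F(t)$ consist of the errors $d=d_w^*+\sum_mw_mv_{(m)}$, where $w\in\mathcal W(t)$ and $|v_{(m)}|_*\le C\eta$, with the constant of Lemma A.2. On this class, $|\ell_d|\le B+1$ and $P\ell_d^2\le Ct$. Symmetrization and the contraction inequality, applied at each level, give
$$E\sup_{\mathcal F(t)}|(P_n-P)\ell_d|\le4\operatorname{av}_kE\sup_{\mathcal F(t)}|R_nd_k| .$$

Split $d_k$ into $g_w$, $a_{kw}$ and $\sum_mw_mv_{k(m)}$. The first part contributes at most $C\Gamma(t)$, and the second at most $C(t/n)^{1/2}$. By (T2) and a union bound, the third contributes at most
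$$C\eta\big(E|R_n1|+E\max_m|R_nX_{(m)}|\big)\le C\eta^2 .$$

Apply (T3) with $\lambda=\log n$ at the $O(\log n)$ values $t=2^j\eta^2\le C$, $j\ge0$. On the event of Lemma A.2, each $\hat d_w$ belongs to $\mathcal F(t)$ for one of these values with
$$t\asymp\|d_w^*\|^2+\eta^2\asymp t_w:=\mathcal E_n(w)+\eta^2,$$
where we used (A.1). Together with (A.2), this shows that, with probability $1-O(\log n/n)$,
$$|CV_n(w)-CV_0-\mathcal E_n(w)|\le C\{\Gamma(t_w)+(ht_w)^{1/2}+\zeta\}\quad\text{for all }w.\tag{D.2}$$

If $w$ is restricted to the vertices of $\mathcal W$, the term $\Gamma(t_w)$ can be omitted. Indeed, then $g_w\in\mathcal G_1$, and Step 1 gives the bound $C\{(ht)^{1/2}+h\}$ directly.

*Step 3: the regret.* Write $\mathcal R=\mathcal R_n(\hat w)$ and $\hat t=\xi_n+\mathcal R+\eta^2$. Applying (D.2) at $\hat w$ and at an oracle weight vector gives
$$\mathcal R\le C\{\Gamma(\hat t)+(h\hat t)^{1/2}+\zeta\}.\tag{D.3}$$

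We check that $\Gamma(t)\le C\{(\pi t)^{1/2}+\pi\}$. This is immediate for $M\le n^{1/3}$. Otherwise put $L=\log(eM/n^{1/3})$ and $s=\lceil(n/L)^{1/3}\rceil$. Then $M/s\le e^LL^{1/3}$, and so
$$H_s\le n^{-1}[\log2+s\log\{e(1+M/s)\}]\le CsL/n\le C\pi .$$
Also $\sqrt t/s\le(t\pi)^{1/2}\le t+\pi$, which proves the bound on $\Gamma$.

Since $h\le\eta^2\le\zeta$, (D.3) becomes
$$\mathcal R\le C\big[\{(\pi+\zeta)(\xi_n+\mathcal R)\}^{1/2}+\pi+\zeta\big].$$
Solving for $\mathcal R$ gives (3.4).

For (3.5), take $s=1$. As $H_1\le h$ and $\hat t\le C$, (D.3) gives
$$\mathcal R\le C\{h^{1/2}(\xi_n+\mathcal R+\eta^2)^{1/4}+\zeta\}.$$
Young's inequality with exponents $4$ and $4/3$ completes the proof. $\square$

## Appendix E Proof of Theorem 3.3

Write $t=t_n$ and $r=r_n$. Constants here may depend on the constant in (i), or on $a$. The use of sparse convex combinations follows Tsybakov (2003). The additional work is to control candidates that are themselves fitted to the data.

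*Step 1: sparsity.* There is an integer $s\to\infty$ with $s\le M/4$ and
$$r\le C\sqrt t/s,\qquad r\le Cs\log(M/s)/n,\qquad (th)^{1/2}=o(r).\tag{E.1}$$

In case (i), $h=o(\pi)$, so $M\to\infty$. Take $s=\lfloor M/4\rfloor$ if $M\le n^{1/3}$. Otherwise take $s=\lfloor(n/L)^{1/3}/4\rfloor$, with $L$ as in Appendix D. Either way, $s^2\pi\le1$ and $\pi\le Cs\log(M/s)/n$, which gives (E.1).

In case (ii), take $s=\lfloor t^{1/4}h^{-1/2}\rfloor\le\sqrt n$. Then $\log(M/s)\asymp\log(nM)$, $r\asymp sh\asymp\sqrt t/s$ and $(th)^{1/2}/r=t^{1/4}\to0$.

*Step 2: the family.* Let $u,z_0,\dots,z_M$ be independent symmetric signs. Put $\delta^2=c_0sr$, with a small $c_0\in(0,1]$ to be chosen. By (E.1), $\delta^2\le C\sqrt t$. The covariates are $x_0=z_0$ and $x_m=u+\delta z_m$. Candidate $m\in\{1,\dots,M\}$ uses only $x_m$.

For $I$ in the family $\mathcal I$ of (T4), let $w^I$ be the uniform weight vector on $I$, and let $\bar z_I=\sum_mw^I_mz_m$. The law $P_I$ has regression function
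$$\mu_I=\sqrt t\,x_0+\sum_mw_m^Ix_m=u+\sqrt t\,z_0+\delta\bar z_I .$$
We take $\mathcal P_n=\{P_I:I\in\mathcal I\}$.

*Step 3: the fitted candidates.* First consider the auxiliary law with $\mu=u+\sqrt t\,z_0$. The forecast $b_k+x_m$ has error $e=\delta z_m-\sqrt t\,z_0$, which is centered and independent of $u$. Therefore
$$|E\{F(b_k+e)-\tau_k\}|+|E[\{F(b_k+e)-\tau_k\}x_m]|\le C(\delta^2+t).$$
By Lemma A.1, the population fit under this law is
$$q^0_{k(m)}=b_k+a_k+\beta_0x_m,\qquad \max_k|a_k|+|\beta_0-1|\le C(\delta^2+t).\tag{E.2}$$
By exchangeability, $a_k$ and $\beta_0$ do not depend on $m$. This argument is valid for all sufficiently small $\delta,t\ge0$.

Under $P_I$, the error of $q^0_{(m)}$ changes by $-\delta\bar z_I$. The summand involving $z_m$, if present, changes the score by at most $C\delta/s$. The remaining sum is centered, is independent of $(u,z_0,z_m)$, and has variance at most $\delta^2/s$. By Taylor's formula, it changes the score by at most $C\delta^2/s$.

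By (E.1), $\delta/s\le C\sqrt h$. Lemma A.1 thus gives $|q^*_{(m)}-q^0_{(m)}|_*\le C\sqrt h$. In particular, Assumption 3 holds with $B=2$ for large $n$. By Lemma A.2, with probability tending to one uniformly in $I$,
$$\hat d_{kw}=D_k+\delta\sum_m(\beta_0w_m-w_m^I)z_m+O(\sqrt h),\qquad D_k=a_k+(\beta_0-1)u-\sqrt t\,z_0 .$$
The remainder is uniform in $w$, $k$ and $x$. We work on this event in Step 4.

*Step 4: excess error and regret.* The variable $D_k$ is independent of $z_1,\dots,z_M$, and $|D_k|+|\Lambda_k'(D_k)|\le C\sqrt t$. Expand $\Lambda_k$ about $D_k$. The terms linear in $z_1,\dots,z_M$ have mean zero, and $h\le(th)^{1/2}$. Hence
$$c\delta^2|\beta_0w-w^I|^2-C(th)^{1/2}\le\mathcal E_n(w)-P\ell_D\le C\delta^2|\beta_0w-w^I|^2+C(th)^{1/2}.$$
At $w=w^I$, the quadratic term is $\delta^2(\beta_0-1)^2/s\le Ctr=o(r)$. By (E.1), uniformly in $w$,
$$\mathcal R_n(w)\ge\mathcal E_n(w)-\mathcal E_n(w^I)\ge c\delta^2|\beta_0w-w^I|^2-o(r).\tag{E.3}$$

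Since $P\ell_D\le Ct$, we also have $\xi_n\le\mathcal E_n(w^I)\le Ct$. Conversely, $E(\hat d_{kw}z_0\mid\mathcal D_n)=-\sqrt t$ for every $w$. By (A.1), $\xi_n\ge ct$, with $c$ depending only on $f$ and $\tau_0$.

*Step 5: testing.* Because $E\varphi'(\varepsilon)=0$ and $\varphi''$ is bounded, the Kullback–Leibler divergence between two shifts of $f$ is at most $C$ times the squared shift. The covariates have the same law under every $P_I$. The divergence between any two of the $n$-sample laws is therefore at most
$$Cn\delta^2/s=Cc_0nr\le Cc_0s\log(M/s).$$
Choose $c_0$ so that this is at most $(\log|\mathcal I|)/8$. By Fano's inequality, for large $n$, every estimator of $I$ errs with probability at least $3/4$ under some $P_I$.

Given $\tilde w$, estimate $I$ by minimizing $|\beta_0\tilde w-w^I|$ over $\mathcal I$. This is an estimator because $\beta_0$ does not depend on $I$. Distinct vectors $w^I$ have squared distance at least $1/(2s)$, so an error implies $|\beta_0\tilde w-w^I|^2\ge1/(8s)$. By (E.3), the regret is then at least $cc_0r-o(r)$, outside an event of vanishing probability. $\square$

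## Appendix F Proof of Theorem 4.1

In both settings, $\bar k=1$ and $h\asymp\log n/n$.

*Step 1: upper bounds.* Assumption 3 holds in Setting 1 by (E.2) with $t=0$. It holds in Setting 2 because, for $m\ge1$, $(x_m,\mu)$ has a fixed law with finite support. Candidate $0$ is correct, so by Lemma A.2 its excess error is at most $Ch$. Hence $\xi_n\le Ch$, and (3.4) gives both upper bounds for MCV$_c$. The version of (D.2) for vertices, applied to the selected model and to candidate $0$, gives the bound $Ch$ for CV$_c$.

*Step 2: a common form.* The excess error of MCV$_0$ is an average of $K$ nonnegative terms. In Setting 2 it therefore suffices to treat the single level $1/2$, and we do so from now on.

At this level, the population fit of candidate $m\ge1$ is $x_m$ itself. Indeed, its error is $uz_m$, and both first-order conditions hold:
$$E\{\Phi(uz_m)-1/2\}=0,$$
$$E[\{\Phi(uz_m)-1/2\}x_m]=E[\{\Phi(z_m)-1/2\}(\theta+z_m)]=0 .$$
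Equal weights on these $N$ candidates give $\mathcal E^*(w)\asymp1/N$ although $V(w)=2$, so (3.3) fails at this level.

In both settings, write $x_m=\mu+\delta e_m$ with $e_0=0$. In Setting 1, $e_m=z_m$ and we put $\omega=\delta^2$. In Setting 2, $e_m=uz_m$ and $\delta=1$, and we put $\omega=0$. With $r=N/n$, both cases have $h=o(r)$ and $\omega^2\le Cr$.

All statements below hold with probability tending to one. By (E.2), the calculation above and Lemma A.2,
$$\hat d_{k(m)}=\delta e_m+\alpha_{km}+\gamma_mx_m,\qquad |\alpha_{km}|+|\gamma_m|\le C(\omega1\{m\ge1\}+\sqrt h).\tag{F.1}$$

Let $\psi_k=\tau_k-1\{\varepsilon\le b_k\}$, $\Psi=\operatorname{av}_k\psi_k$ and $G_m=P_n(\Psi e_m)$. The identity of Knight (1998) gives
$$\ell_d=-\operatorname{av}_k\psi_kd_k+J_d,\qquad 0\le J_d\le\operatorname{av}_k|d_k|1\{|\varepsilon-b_k|\le|d_k|\}.$$
By (T1) and (T2), $\max_k|P_n\psi_k|+\max_m|P_n(\Psi x_m)|\le C\sqrt h$. Since $(\omega+\sqrt h)\sqrt h=o(r)$, (A.2) and (F.1) imply, uniformly in $w$,
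$$CV_n(w)-CV_0=-\delta\sum_{m\ge1}w_mG_m+P_nJ_{\hat d_w}+o(r).\tag{F.2}$$

*Step 3: weights that fit the noise.* Condition on all $(u_i,\varepsilon_i)$. The variables $\sqrt nG_m$, $m\ge1$, are then independent and identically distributed. Each is a normalized sum of bounded, centered, independent terms. Their variance lies in $[c,2]$, because $P_n\Psi^2$ is close to $E\Psi^2\ge\tau_0^3$. Their fourth moments are bounded.

By the Berry–Esseen theorem, there is a constant $c_1>0$ such that each exceeds $c_1$ with conditional probability at least $1/3$. Chebyshev's inequality then gives
$$|T|\ge N/4\quad\text{for }T=\{m\ge1:\sqrt nG_m\ge c_1\},\qquad \sum_{m\ge1}G_m^2\le3r .\tag{F.3}$$

Fix a small $\kappa>0$ and put $\lambda=\kappa N/(\delta\sqrt n)\le\kappa$. Let $w$ give weight $1-\lambda$ to candidate $0$ and weight $\lambda/|T|$ to each member of $T$. The linear term in (F.2) is then at most $-c_1\kappa r$. By (F.1),
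$$|\hat d_{kw}|\le D_T:=\lambda\delta\Big||T|^{-1}\sum_{m\in T}e_m\Big|+C(\lambda\omega+\sqrt h).$$
Consequently $J_{\hat d_w}\le Y_T:=\operatorname{av}_kD_T1\{|\varepsilon-b_k|\le D_T\}$.

For each fixed set $T$ with $|T|\ge N/4$,
$$PY_T\le CED_T^2\le C(\kappa^2r+h),\qquad 0\le Y_T\le C(\kappa N/\sqrt n+\sqrt h).$$
By Bernstein's inequality, a variable $Y$ with values in $[0,b]$ satisfies $P_nY\le2PY+CbN/n$ with probability at least $1-e^{-N}$. A union bound over the at most $2^N$ sets covers the random set $T$. Thus
$$P_nJ_{\hat d_w}\le C\kappa(\kappa+N/\sqrt n)r+o(r).$$
The ratio $N/\sqrt n$ tends to zero in Setting 1 and is at most $\kappa_0$ in Setting 2. For small $\kappa$ and $\kappa_0$, we conclude that $CV_n(w)-CV_0\le-c_1\kappa r/2$.

*Step 4: the cost.* Since $CV_n(\hat w)\le CV_n(w)$ and $J\ge0$, (F.2) gives $\delta\sum_{m\ge1}\hat w_mG_m\ge cr$. By (F.3) and the Cauchy–Schwarz inequality,
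$$\delta^2\sum_{m\ge1}\hat w_m^2\ge cr .$$

The functions $1,u,e_1,\dots,e_N$ are orthogonal under $P$, and $Ee_m^2\ge1$ for $m\ge1$. By (F.1), the coefficient of $e_m$ in $\hat d_{k\hat w}$ is $\delta\hat w_m(1+\gamma_m)$, where $\max_m|\gamma_m|\to0$. Hence (A.1) gives $\mathcal E_n(\hat w)\ge cr$. This is of order $M/n$ in Setting 1 and $n^{-1/2}$ in Setting 2. $\square$
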